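# How Often Must the Tuning Gain Switch in Singularity-Free MRAC? A Tight Linear Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Sun proposed a model reference adaptive control (MRAC) scheme for plants with an unknown high-frequency gain. It uses one least-squares estimator and a piecewise constant tuning gain that keeps two denominators nonzero. We determine the worst-case order of the number of switches this requires. Let the initial adaptive gain be a multiple of the identity, and let $D$ bound the initial parameter error. For the plant $1/(s+1)$ and large $D$, every causal rule that keeps both denominators nonzero can be forced to switch at least $cD$ times in one unit of time. The rule may use arbitrary real values and may know the plant. The forcing reference is bounded and Lipschitz, with bounds that depend on $D$ and on the rule. Conversely, if the tuning gain is moved outside the regressor filter, a three-valued hysteresis rule achieves tracking for minimum-phase plants of any known order and relative degree. From rest it switches at most $4\sqrt2D$ times. Finally, we show that the original rule lets every first-order plant diverge exponentially from an open set of initial estimates, contrary to its stated stability theorem.

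*Index Terms:* adaptive control, high-frequency gain, least squares, switching, lower bounds.

## I. Introduction

Adaptive control without the sign of the high-frequency gain has been studied since Nussbaum's work [2]. Established solutions include switching among several estimators [3] and modifying a least-squares estimate to keep it away from singularities [4], [5]. More recent designs put a switched gain into the control law itself [6], [7].

Zhang, Zhang and Sun [1] developed the last idea for continuous-time plants of arbitrary relative degree. They estimate both the high-frequency gain and its reciprocal, by $\rho$ and $\lambda$, and choose a tuning gain $\sigma$ with $1+\sigma\rho\ne0$ and $\sigma+\lambda\ne0$. Their estimator is never restarted. They argue that $\sigma$ needs only a limited number of adjustments because least-squares estimates converge, but they give no bound on that number.

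The switching results known to us in this area concern particular logics. They prove that switching stops [3], [5], or bound the count from above. For example, scale-independent hysteresis gives a count that is logarithmic in the growth of the best monitoring signal [8]. One might expect at least as good a bound for [1], since at most two real values of $\sigma$ are forbidden at any time. We show that no such bound is possible. The contributions are as follows, where the initial adaptive gain is a multiple of the identity and $D$ bounds the initial parameter error.

1. We prove a lower bound of order $D$ for **every** causal rule that satisfies the two nonsingularity conditions. It holds in closed loop, from rest, without disturbances, for a first-order plant equal to its reference model. The worst case is over initial estimates and over bounded Lipschitz references of unrestricted size.
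2. We match this order for all plants considered in [1], started from rest, using hysteresis and a small change in the filtering.
3. We give a counterexample to [1, Theorem 1]. For every first-order plant, the original rule can keep both denominators nonzero while the output diverges.

The lower bound is the main result. The upper bound combines known ideas: hysteresis [3], [5], the convergence properties of least squares [4], [9], and Morse's detectability argument [10].

Section II formulates the problem, Section III proves the two bounds, Section IV gives the counterexample, and Section V concludes. One lemma is proved in the Appendix.

**Notation:** $|\cdot|$ is the Euclidean norm, and $G(s)[v]$ is the output of $G(s)$ with input $v$. We write $v_f=H(s)[v]$ for the filter $H$ defined below.

## II. Problem Statement

### A. System model

Consider the plant and reference model

$$P(s)[y]=k_pZ(s)[u],\qquad y^*=\frac1{R_m(s)}[r],$$

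where $P,Z$ are monic and $k_p\neq0$. As in [1], we assume:

**(A1)** $Z$ is Hurwitz.

**(A2)** The order $n=\deg P$ is known.

**(A3)** The relative degree $n^*\ge1$ is known.

The plant is realized in observable form. The polynomials $R_m$ and $1/H$ are monic and Hurwitz of degree $n^*$, and $\Omega$ is monic and Hurwitz of degree $n-1$. Put

$$e=y-y^*,\qquad \bar e=HR_m[e],\qquad \phi=[\phi_1^T,\phi_2^T,y,r]^T,$$

where $\phi_1,\phi_2$ are $u,y$ filtered by $[1,\dots,s^{n-2}]^T/\Omega$. For $n=1$ we have $\phi=[y,r]^T$. All controller filters start from rest.

The matching equation [1, Lemma 1 and (10)] gives a vector $\theta^*$ such that

$$\bar e=k_p(u_f-\theta^{*T}\phi_f)+\delta. \tag{1}$$

The term $\delta$ decays exponentially, depends only on the initial states, and vanishes when they are zero.

### B. Control objective and design conditions

Let $\Theta=[\theta^T,\theta_p^T,\rho,\lambda]^T$ estimate $\Theta^*=[\theta^{*T},k_p\theta^{*T},k_p,1/k_p]^T$, and put $\tilde\Theta=\Theta-\Theta^*$. With

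$$a=1+\sigma\rho,\qquad b=\sigma+\lambda,\qquad g=\theta+\sigma\theta_p,$$

the control law of [1] is

$$a\,u=g^T\phi. \tag{2}$$

The objective is boundedness of all signals and $e\to0$, with as few switches of $\sigma$ as possible.

A *reference* is a bounded Lipschitz function on $[0,\infty)$. A *tuning rule* assigns to each reference a right-continuous, piecewise constant real function $\sigma$ with finitely many jumps in bounded intervals. It must be causal: references that agree on $[0,t]$ give gains that agree on $[0,t]$. Otherwise it may depend in any way on the plant, the design parameters and the initial data.

A rule is *singularity-free* if, for every reference, the closed loop has a solution on $[0,\infty)$ and

$$a(t)\ne0,\qquad b(t)\ne0\qquad\text{for all }t\ge0. \tag{3}$$

These are conditions (27) and (28) of [1].

### C. Technical issues

**Review of the update law.** We consider two versions of the filtered regressor:

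$$\text{Form I: }\ \zeta=H\big[[\phi^T,\sigma\phi^T,-\sigma u]^T\big],\qquad 
\text{Form II: }\ \zeta=[\phi_f^T,\sigma\phi_f^T,-\sigma u_f]^T.$$

Form I is that of [1]. The two agree until the first switch. Afterwards Form II retains the linear regression identity, whereas Form I acquires an extra term because $H$ does not commute with $\sigma(t)$. In either form, let

$$\psi=[\zeta^T,\bar e]^T,\qquad \eta=[\theta^T,\theta_p^T,\rho]\,\zeta-u_f,\qquad E=b\bar e+\eta.$$

The regressor and estimation error of [1] are $\psi/b$ and $E/b$. Its update law is therefore

$$\dot\Theta=-\frac{\Upsilon\psi E}{M},\qquad 
\dot\Upsilon=-\frac{\Upsilon\psi\psi^T\Upsilon}{M},\qquad 
M=b^2+\beta_1|\psi|^2+\beta_2\psi^T\Upsilon\psi, \tag{4}$$

where $\beta_1,\beta_2>0$ and $\Upsilon(0)=\Upsilon_0\succ0$. Since $\frac{d}{dt}\Upsilon^{-1}=\psi\psi^T/M$, we have $0\prec\Upsilon\preceq\Upsilon_0$.

The case $\Upsilon_0=\upsilon I$ reduces to $\upsilon=1$. Indeed, multiplying all signals by $\sqrt\upsilon$ and dividing $\Upsilon$ and $\beta_1$ by $\upsilon$ leaves the trajectory of $\Theta$ unchanged.

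**Clarification of the difficulty.** An estimator fed with arbitrary regressors is easily made to oscillate. Here the regressors are generated by the controller. Until the first switch, $\eta$ is produced only by the motion of the estimates. When $\eta$ is negligible, $E\approx b\bar e$, so adaptation slows down as $b$ approaches zero, however large the parameter error is. A lower bound must overcome this effect using only $r$. It must do so for every real $\sigma$, including a value at which $r$ drops out of (2).

## III. Switching of the Tuning Gain

### A. A hysteresis tuning gain

At $t=0$, and whenever $\min\{|a|,|b|\}$ has fallen to $1/4$, select

$$\sigma=\begin{cases}0,&|\lambda|\ge1/2,\\ 1,&|\lambda|<1/2,\ \rho\ge0,\\ -1,&|\lambda|<1/2,\ \rho<0.\end{cases} \tag{5}$$

Hold $\sigma$ at all other times. Each selection gives $\min\{|a|,|b|\}\ge1/2$.

**Theorem 1.** *Assume (A1)–(A3), and use (2), (4) and (5) in Form II. For every reference, every $\Upsilon_0\succ0$ and all initial data, $\sigma$ switches finitely often, $|a|,|b|\ge1/4$, all signals are bounded, and $e\to0$.*

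*If the initial states are zero, $\Upsilon_0=\upsilon I$ and $|\tilde\Theta(0)|\le D$, there are at most $4\sqrt2D$ switches. They are at least $\beta_1/(4\upsilon D)$ apart in time.*

*Proof. Step 1: Count the switches.* Work on the maximal interval of existence. By (1),

$$E=\tilde\Theta^T\psi+(\sigma+1/k_p)\delta.$$

Hence $V=\tilde\Theta^T\Upsilon^{-1}\tilde\Theta$ satisfies $\dot V=\big((\sigma+1/k_p)^2\delta^2-E^2\big)/M$. Put $\epsilon=|E|/\sqrt M$. Since $M\ge1/16$,

$$\int\epsilon^2\le V_1:=V(0)+16(1+1/|k_p|)^2\int_0^\infty\delta^2.$$

For any constant matrix $S$, the Cauchy–Schwarz inequality and (4) give

$$\int|S\dot\Theta|\le\Big(V_1\int\frac{|S\Upsilon\psi|^2}{M}\Big)^{1/2}\le\big(V_1\operatorname{tr}S\Upsilon_0S^T\big)^{1/2}. \tag{6}$$

Between consecutive selections, $(\rho,\lambda)$ travels a distance of at least $1/4$. Thus there are finitely many switches. The estimate is bounded, and the remaining state equations are linear with bounded coefficients, so the solution is global. By (6), $\Theta$ converges. By (4), $|\dot\Theta|=O(\epsilon)$.

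Under the additional hypotheses, $V_1\le D^2/\upsilon$. By (6), the path of $(\rho,\lambda)$ then has length at most $\sqrt2D$, which gives the count. Also $|\tilde\Theta|^2\le\upsilon V\le D^2$, so $|\dot\Theta|\le\upsilon D/\beta_1$. This gives the separation in time.

*Step 2: Show detectability.* After the last switch, $u=\vartheta^T\phi$, where $\vartheta=g/a$ converges to some $\vartheta_\infty$ and $|\dot\vartheta|=O(\epsilon)$. Let $X$ collect the states of the plant, the reference model and the filters. Then

$$\dot X=A_c(\vartheta)X+B_c(\vartheta)r,\qquad \bar e=C_cX.$$

Consider a mode $ve^{st}$ of $A_c(\vartheta_\infty)$ with $\operatorname{Re}s\ge0$ and $C_cv=0$. Its reference model component is zero. Its output $y$ is zero because $H(s)R_m(s)\neq0$, and its input $u$ is then zero because $Z(s)\ne0$. Stability of the filters and observability of the plant give $v=0$. Hence $A_c(\vartheta_\infty)-L_cC_c$ is Hurwitz for some $L_c$.

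*Step 3: Show boundedness and tracking.* Let $(A_H,B_H,C_H)$ be a minimal realization of $H$. Let the matrix $\Xi$ and the vector $\xi$ be its states for the inputs $\phi^T$ and $u$. Then $z=\Xi\vartheta-\xi$ satisfies

$$\dot z=A_Hz+\Xi\dot\vartheta,\qquad \bar e=(E-aC_Hz)/b,\qquad |E|=O\big(\epsilon(1+|X|)\big).$$

Substitute this into $\dot X=(A_c-L_cC_c)X+L_c\bar e+B_cr$. For $W=(X,z)$ we obtain

$$\dot W=A_0W+f,\qquad |f|\le(o(1)+C\epsilon)|W|+C(1+\epsilon),$$

where $A_0$ is constant, block triangular and Hurwitz. For large $t$, a quadratic Lyapunov function $V_0$ for $A_0$ therefore obeys

$$\dot V_0\le(-c_0+C'\epsilon^2)V_0+C'(1+\epsilon^2),\qquad c_0>0.$$

Since $\epsilon\in L^2$, $W$ is bounded. It follows that $E,z,\bar e\in L^2$ and that $\dot{\bar e}$ is bounded, so $\bar e\to0$. Finally $e\to0$, because $HR_m$ has a stable proper inverse. $\square$

### B. The closed loop between switches

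For the lower bound, take

$$\dot y=-y+u,\qquad R_m=1/H=s+1,\qquad\text{zero initial states}, \tag{7}$$

and normalize $\Upsilon_0=I$. Then $\Theta^*=[0,1,0,1,1,1]^T$. Write $g=[g_y,g_r]^T$, $p=(\Theta,\Upsilon)$ and

$$x=(Y,U,R)=e^t(y_f,u_f,r_f).$$

Here $u_f=y$ and $r_f=y^*$, so (2) becomes

$$\dot Y=U,\qquad \dot R=e^tr,\qquad a\dot U=g_yU+g_r\dot R. \tag{8}$$

Fix an interval on which $\sigma$ is constant, and define

$$\psi_0=[Y,R,\sigma Y,\sigma R,-\sigma U,U-R]^T,\qquad J=g_yY+g_rR-aU,$$

$$E_0=J+b(U-R),\qquad M_0=\beta_1|\psi_0|^2+\beta_2\psi_0^T\Upsilon\psi_0.$$

The difference $e^t\psi-\psi_0$ is constant on the interval in Form I and zero in Form II. The difference $e^tE-E_0$ is the inner product of this constant vector with $\Theta$. Since $x\mapsto\psi_0$ is injective, (4) gives

$$\dot p=F(x,p)+O\Big(\frac1{1+|x|}\Big),\qquad 
F=-\frac1{M_0}\big(\Upsilon\psi_0E_0,\ \Upsilon\psi_0\psi_0^T\Upsilon\big), \tag{9}$$

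with $F(0,p)=0$. The estimate is uniform on compact sets of $(t,p)$ with $b\ne0$. For large $|x|$, the restriction $b\neq0$ is unnecessary. Its constant may depend on $\sigma$ and on the past, but not on the reference applied during the interval.

The field $F$ is invariant under nonzero scalings of $x$, hence bounded in $x$. Thus **$p$ moves by $O(h)$ in a short time $h$, whatever the reference.**

Let $\zeta_0$ be $\psi_0$ with its last entry replaced by zero, and put $\kappa(x,p)=\zeta_0^T\Upsilon\psi_0/M_0$. Then $|\kappa|\le1/\beta_1$. By (8) and (9),

$$\dot J=\dot\Theta^T\zeta_0=-\kappa E_0+O(1). \tag{10}$$

### C. Steering the filter state

A short pulse in $r$ moves $x$ along $x_0=(0,g_r,a)$. We remove the contribution of this direction from (10), in the spirit of Goh's transformation [11]. For $g_r\ne0$, put

$$\kappa_0=\kappa(x_0,p),\qquad \Gamma=b(g_r-a)\kappa_0,\qquad \Lambda=\Gamma/g_r,\qquad Q=J+\Lambda Y.$$

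Then $(Y,U,Q)$ are linear coordinates for $x$. A prime on a function of $p$ will denote its derivative along $F(x,p)$. Equations (9) and (10) give

$$\dot Q=G(Y,U,Q;p)+O(1),\qquad G=-\kappa E_0+\Lambda U+\Lambda'Y. \tag{11}$$

In $(Y,U,Q)$, the function $G$ is odd, homogeneous of degree one and smooth away from the origin. By the choice of $\Lambda$, we have $G(0,U,0;p)=0$ for all $p$. Consequently, locally uniformly in $p$, both $G$ and $\partial_pG$ are globally Lipschitz in $(Y,U,Q)$, and

$$|G|+|\partial_pG|\le C(|Y|+|Q|). \tag{12}$$

Call $p$ *regular* for $\sigma$ if $abg_r\ne0$ and $G(1,U_1,0;p)\ne0$ for some $U_1$.

**Lemma 1.** *Freeze $\sigma$, and let $p(t_0)$ be regular. For every sufficiently small $h>0$ and every $x^\sharp\in\mathbb R^3$, the reference has a Lipschitz continuation to $[t_0,t_0+h]$ such that $abg_r\ne0$ throughout and*

$$x(t_0+h)=x^\sharp,\qquad u(t_0+h)=0.$$

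*Proof.* Prescribe a smooth function $Y$ with the correct initial value and slope, and generate the reference by

$$e^tr=\dot R=(a\ddot Y-g_y\dot Y)/g_r.$$

For small $h$, the estimator stays within $O(h)$ of $p(t_0)$ independently of $Y$. The equations for $(R,p)$ thus have a solution on the whole interval, $abg_r\ne0$ there, and (8) holds with $U=\dot Y$.

Take $Y=Y_0+B\chi$ with $B\in\mathbb R$ and the following choices.

- The polynomial $Y_0$ has the correct initial value and slope, and $\ddot Y_0(t_0)$ makes $r$ continuous at $t_0$. At $t_0+h$ it satisfies $(Y_0,\dot Y_0,\ddot Y_0)=(Y^\sharp,U^\sharp,0)$.
- The smooth function $\chi$ has compact support in $(t_0,t_0+h)$ and satisfies $|\chi|\le2$. It equals $1+U_1(t-t_0)$ on $[t_0+h^2,t_0+h-h^2]$.

All terminal conditions except $R=R^\sharp$ hold for every $B$.

In the following estimates, $O(\cdot)$ is uniform in $h,B,x^\sharp$, and $O_*(1)$ is bounded uniformly in $B$. By (11), (12) and Gronwall's inequality, $Q=O(h|B|)+O_*(1)$. The Lipschitz property and (12) now give

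$$\dot Q=B\,G(\chi,\dot\chi,0;p(t_0))+O(h|B|)+O_*(1).$$

By (12), $G(\chi,\dot\chi,0;p(t_0))$ is bounded on the two end intervals, however large $\dot\chi$ is. Integration yields

$$Q(t_0+h)=hB\big[G(1,U_1,0;p(t_0))+O(h)\big]+O_*(1).$$

For small $h$, the bracket has a fixed sign and is bounded away from zero. Hence the terminal value of

$$R=\big(Q-(g_y+\Lambda)Y+aU\big)/g_r$$

tends to opposite infinities as $B\to\pm\infty$. It is continuous in $B$, so it takes the value $R^\sharp$. $\square$

The tuning rule may pick a $\sigma$ for which $p$ is not regular. The next lemma, proved in the Appendix, shows that this does not help it. For $L,d,\varepsilon>0$, define

$$\Theta_0=[Ld,0,0,d,0,0]^T,\qquad 
\mathcal K(\varepsilon)=\{p:\ |\Theta-\Theta_0|\le\varepsilon d,\ (1-\varepsilon)I\preceq\Upsilon\preceq I\}.$$

If $p\in\mathcal K(\varepsilon)$, $\varepsilon d\ge1$ and $w=\sqrt{1+\sigma^2}$, then

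$$|g_y-Ld|\le\varepsilon dw,\qquad |g_r-\sigma d|\le\varepsilon dw,\qquad |a|,|b|\le2\varepsilon dw. \tag{13}$$

**Lemma 2.** *There are $L\ge4$ and $\varepsilon_0\in(0,1)$, depending only on $\beta_1,\beta_2$, with the following property. Let $d\ge1/\varepsilon_0$ and $p(t_0)\in\mathcal K(\varepsilon_0)$, and freeze any $\sigma$ for which $ab\ne0$. Then a Lipschitz continuation of the reference makes $p$ regular in an arbitrarily short time, with $ab\ne0$ throughout.*

### D. The lower bound

**Theorem 2.** *Consider (7) with (2) and (4), in Form I or Form II, and let $\Upsilon_0=\upsilon I$. There are $c,D_0>0$, depending only on $\beta_1/\upsilon$ and $\beta_2$, such that the following holds for each $D\ge D_0$.*

*There is an initial estimate with $|\tilde\Theta(0)|\le D$ for which every singularity-free tuning rule switches at least $cD$ times in $[0,1]$ on some reference.*

*Proof.* Normalize $\upsilon=1$. Take $L$ from Lemma 2, $d=D/(L+2)$ and $\Theta(0)=\Theta_0$. For $d\ge2$,

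$$|\tilde\Theta(0)|\le(L+1)d+2\le D.$$

Let $\varepsilon\le\min\{\varepsilon_0,1/2\}$ be a small constant, and let $d\ge1/\varepsilon$. The constants $c_1,C_1$ and those in $O(\cdot)$ below depend only on $\beta_1,\beta_2$ and $L$.

*Step 1: Drive one denominator toward zero.* Freeze $\sigma$, and let $p\in\mathcal K(\varepsilon)$ with $ab\ne0$. Lemmas 2 and 1 place $x$ at any prescribed point, with $u=0$. This takes arbitrarily little time, changes $p$ arbitrarily little, and preserves the signs of $a$ and $b$. We call it a *preparation*.

The preparation is followed by a *push* of duration at most $\varepsilon$. The estimates below hold while $p\in\mathcal K(\varepsilon)$ and until $ab=0$. The amplitude $A$ is chosen so large that the remainder in (9) is at most $\varepsilon$.

If $|\sigma|\le1$, prepare $x=A(1,0,j)$ with $j=-\operatorname{sign}b$, and then apply $r=0$. By (8), $x$ stays constant. By (13),

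$$\psi_0=A[1,j,\sigma,\sigma j,0,-j]^T,\qquad E_0=Ad\,(L+\sigma j+O(\varepsilon)).$$

Moreover, $M_0$ is of order $A^2$ and $\Upsilon=I+O(\varepsilon)$. The last two components of $\dot\Theta$ in (9) therefore satisfy

$$\frac{d}{dt}|\lambda+\sigma|\le-c_1d,\qquad |\dot\rho|\le C_1\varepsilon d. \tag{14}$$

If $|\sigma|>1$, prepare $x=A(0,j,1)$ with $j=-\operatorname{sign}(a/\sigma)$, and then apply $r=-g_yy/g_r$. This keeps $u=0$. By (13), $|g_y/g_r|\le2L$, so (8) gives $x=A\big((0,j,1)+O(\varepsilon)\big)$. Hence

$$\psi_0=A\big([0,1,0,\sigma,-\sigma j,j-1]^T+O(\varepsilon|\sigma|)\big),\qquad E_0=A\sigma d\,(1+O(\varepsilon)).$$

Now $M_0$ is of order $A^2\sigma^2$, and (9) gives

$$\frac{d}{dt}|\rho+1/\sigma|\le-c_1d,\qquad |\dot\lambda|\le C_1d. \tag{15}$$

In both cases $|\dot\Theta|\le C_1d$ and $\|\dot\Upsilon\|\le1/\beta_1$. The reference is continuous at the start of the push, because $u=0$ and $g_r\ne0$ there. Fix $\varepsilon$ small enough for these estimates and so that $C_1^2\varepsilon\le c_1^2/2$.

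*Step 2: Construct the reference.* Put

$$T_0=\varepsilon\min\{1,\ \beta_1/2,\ 1/(2C_1)\},$$

and start with $r(0)=0$. Round $0$ starts at time zero, and round $i$ starts at the $i$-th switch.

At the start of round $i$, plan a continuation of the reference for the current $\sigma$. It begins with a preparation that lasts at most $2^{-i}/4$ and moves $p$ by at most $2^{-i}\varepsilon/8$. It continues with a push until either $ab=0$ or the total push time of all rounds reaches $T_0$. After that the planned reference is constant.

The preparations and pushes together move $\Theta$ by at most $3\varepsilon d/4$ and $\Upsilon$ by at most $3\varepsilon/4$. Thus $p$ remains in $\mathcal K(\varepsilon)$, and all rounds lie in $[0,1]$.

Feed the planned reference to the rule. Until the rule switches, the actual trajectory is the planned one. If the plan ends with $ab=0$, then (3) forces a switch no later than its end. At the first switch, discard the rest of the plan and begin the next round. By causality, this leaves the switches already made unchanged. After finitely many rounds, the resulting function is a bounded Lipschitz reference.

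If the total push time never reaches $T_0$, we can force arbitrarily many switches and are done. Otherwise it reaches $T_0$ in some round $N$, after $N$ switches.

*Step 3: Bound $N$ from below.* Let $T_\lambda$ and $T_\rho$ be the total durations of pushes of types (14) and (15), so that $T_\lambda+T_\rho=T_0$.

A push of type (14) and duration $\tau$ increases $|\lambda|$ by at most $2-c_1d\tau$, because $|\sigma|\le1$. Likewise, a push of type (15) increases $|\rho|$ by at most $2-c_1d\tau$. The preparations contribute less than $1$ in total. Since $|\lambda|$ and $|\rho|$ start at zero and remain nonnegative,

$$c_1dT_\lambda\le2N+3+C_1dT_\rho,\qquad 
c_1dT_\rho\le2N+3+C_1\varepsilon dT_\lambda.$$

Substitute the second inequality into the first and use $C_1^2\varepsilon\le c_1^2/2$. This gives $dT_\lambda=O(N+1)$, and then $dT_\rho=O(N+1)$. Hence $dT_0=O(N+1)$. Since $T_0$ is a positive constant, $N\ge cD$ for large $D$. $\square$

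**Remark 1.** For (7) in Form II, let $N^*(D)$ be the smallest worst-case number of switches among singularity-free rules. The worst case is over references and initial errors of norm at most $D$. Theorems 1 and 2 give

$$cD\le N^*(D)\le4\sqrt2D\qquad(D\ge D_0).$$

They also show that the best guaranteed time between switches is of order $1/D$. Thus allowing all real gain values, unlimited memory and knowledge of the plant improves on (5) by at most a constant factor. $\nabla$

**Remark 2.** The forcing references contain large, short pulses. For a fixed rule that reads only the history of $\Theta$, their amplitude can be traded for adaptive gain. By the scaling in Section II-C, the reference $r/\sqrt\upsilon$ with parameters $(\upsilon I,\upsilon\beta_1,\beta_2)$ produces the same switches as $r$ with $(I,\beta_1,\beta_2)$. For large $\upsilon$, the scaled reference and its derivative are bounded by one. $\nabla$

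## IV. Divergence Example

The rule [1, (29)] sets $\sigma=0$ whenever $\rho\lambda<0$, however small $|\lambda|$ is. This can destroy stability.

**Plant model.** Take any first-order plant $\dot y=a_py+k_pu$ with $k_p\neq0$. Let $R_m=1/H=s+1$, $\Upsilon_0=\upsilon I$ and $r=y^*=0$. Write $\theta_y$ for the entry of $\theta$ that multiplies $y$.

**Theorem 3.** *Suppose that $y(0)\ne0$ and*

$$k_p\lambda(0)<0<k_p\rho(0),\qquad \mu:=a_p+k_p\theta_y(0)\ge4\upsilon/\beta_1.$$

*Then the scheme of [1] has a global solution on which $\sigma\equiv0$, condition (3) holds, and $|y(t)|\ge|y(0)|e^{\mu t}$.*

*Proof.* Normalize $\upsilon=1$. By symmetry, assume $y(0)>0$. While $\sigma=0$, we have $\psi=[y_f,0,0,0,0,y]^T$, so only $\theta_y$ and $\lambda$ change. In particular, $\rho$ is constant.

Let $[0,t_1)$ be the maximal interval on which the solution exists and $k_p\lambda<0$. On it, $\sigma=0$ and $\dot y=(a_p+k_p\theta_y)y$, so $y>0$.

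*Step 1: Show that $k_p\theta_y(t)\ge k_p\theta_y(0)$.* Here $E=\psi^T\Theta-u_f$, so $\frac d{dt}(\Upsilon^{-1}\Theta)=\psi u_f/M$. Integrating and taking the first component gives

$$\theta_y(t)-\theta_y(0)=-\int_0^t\frac{y_f(\tau)}{M(\tau)}\Big[\lambda(t)y(\tau)+\int_0^\tau e^{v-\tau}\big(\theta_y(t)-\theta_y(v)\big)y(v)\,dv\Big]d\tau.$$

If the claim fails, choose $t$ at which $k_p\theta_y$ is below its initial value and attains its minimum over $[0,t]$. Then $k_p$ times the bracket is negative. The identity gives $k_p(\theta_y(t)-\theta_y(0))>0$, a contradiction. Therefore $\dot y\ge\mu y$ and $0\le y_f\le y$.

*Step 2: Show that $t_1=\infty$.* Put $\nu=\eta/y$. Then $\nu(0)=0$ and $E=y(\lambda+\nu)$. From $\dot\eta=-\eta+\dot\theta_yy_f$ and (4),

$$\dot\nu=-(1+a_p+k_p\theta_y)\nu+\dot\theta_y\,y_f/y,\qquad |\dot\Theta|\le|\lambda+\nu|/\beta_1.$$

At any time in $[0,t_1)$ with $|\nu|=|\lambda|$, these imply

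$$\frac d{dt}\big(|\nu|-|\lambda|\big)\le\big(-1-\mu+4/\beta_1\big)|\lambda|<0.$$

Hence $|\nu|<|\lambda|$ throughout, and $|\dot\Theta|\le2|\lambda|/\beta_1$. On bounded intervals, $\Theta$ is therefore bounded and $\lambda$ stays away from zero. Thus $t_1=\infty$, and Step 1 gives the growth of $y$. $\square$

**A numerical instance.** Take the stable plant $1/(s+1)$, with $\upsilon=\beta_1=\beta_2=1$, $\theta_y(0)=5$, $\rho(0)=1$ and $\lambda(0)=-1$. Then $|y(t)|\ge|y(0)|e^{4t}$ for every nonzero $y(0)$.

**Remark 3.** Along this trajectory $\inf_t|b(t)|=0$, since otherwise the proof of Theorem 1 would give boundedness. The gap in the proof of [1, Theorem 1] is in its estimates (40) and (43), which treat $1/(\sigma+\lambda)$ as bounded. $\nabla$

## V. Conclusion

With an initial adaptive gain proportional to the identity, keeping both denominators of [1] nonzero requires, in the worst case, a number of switches linear in the initial parameter error. No causal tuning rule avoids this. Hysteresis in Form II attains the same order and guarantees tracking, which the original rule does not. The lower bound does not cover references with a prescribed amplitude bound at fixed adaptive gains, or implementations of (4) that let $\sigma+\lambda$ pass through zero. These cases remain open.

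## Appendix: Proof of Lemma 2

Put $\beta=\beta_1+\beta_2$. We choose a large $K\ge4$ in Case 2, then a large $L$ and a small $\varepsilon_1\le1/K$ in Case 1, and finally $\varepsilon_0\ll\varepsilon_1$ in Case 3. Cases 1 and 2 are proved for all $p\in\mathcal K(\varepsilon_1)$ with $ab\neq0$. In these two cases $p$ is already regular.

**Case 1: $|g_y|\le K|g_r|$.** By (13), $w\ge L/(3K)$. For large $L$ and small $\varepsilon_1$, it follows that $|g_r|\ge dw/2$.

Let $o(1)$ denote terms that tend to zero uniformly as $L\to\infty$ and $\varepsilon_1\to0$, with $K$ fixed. Then $1/\sigma$, $\alpha:=a/g_r$ and $b/g_r$ are $o(1)$. Put $\gamma=-g_y/g_r$, and evaluate $G$ at $Y=1$, $Q=0$, $|U|\le K+1$. There

$$R=\gamma+o(1),\qquad \psi_0/\sigma=[0,0,1,\gamma,-U,0]^T+o(1).$$

Both $\kappa$ and $\kappa_0$ equal $1/\beta+o(1)$. Also

$$\Lambda=b(1-\alpha)\kappa_0,\qquad E_0=b\big(U-\gamma-1/\beta+o(1)\big).$$

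It follows that $\Theta'=O(|b/\sigma|)$, so $b'/b=o(1)$ and $\alpha'=o(1)$.

The quantity $\kappa_0$ is a smooth function of $(\alpha,1/\sigma,\Upsilon)$ near $(0,0,I)$. At $\alpha=1/\sigma=0$ it equals $\Upsilon_{55}/(\beta_1+\beta_2\Upsilon_{55})$. Furthermore, $\Upsilon'$ is bounded and

$$\Upsilon_{55}'=-\frac{U^2}{\beta(1+\gamma^2+U^2)}+o(1).$$

Substitution in (11) gives

$$\frac{G(1,U,0;p)}b=\frac\gamma\beta+\frac1{\beta^2}-\frac{\beta_1U^2}{\beta^3(1+\gamma^2+U^2)}+o(1).$$

The values at $U=0$ and $U=\sqrt{1+\gamma^2}$ differ by $\beta_1/(2\beta^3)+o(1)$. At least one is nonzero, so $p$ is regular.

In the remaining cases, $|g_y|>K|g_r|$. On $\mathcal K(\varepsilon)$, for $\varepsilon\in\{\varepsilon_0,\varepsilon_1\}$, inequality (13) then gives

$$w\le L,\qquad |g_y-Ld|\le\varepsilon Ld,\qquad |a|,|b|\le4\varepsilon|g_y|. \tag{16}$$

**Case 2: $|g_y|>K|g_r|$ and $|g_rg_y|\ge K|ab|$.** Here $g_r\neq0$, and implied constants depend only on $\beta_1,\beta_2$. By (16),

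$$\Delta:=\frac{|a|+|b|+|g_r|+|ab/g_r|}{|g_y|}\le\frac{10}K,\qquad |\Lambda|=O(\Delta|g_y|).$$

Evaluate $G$ at $U=Q=0$ and $R=1$. For large $K$,

$$Y=-\frac{g_r}{g_y+\Lambda}\ne0,\qquad |Y|\le2|g_r/g_y|.$$

Thus $\Lambda Y=O(\Delta|b|)$ and $E_0=-b(1+O(\Delta))$. Whenever $U=0$ and $x\ne0$, we have $|\zeta_0|^2\ge|\psi_0|^2/2$, and therefore

$$\kappa\ge(1/2-\varepsilon_1)/\beta\ge1/(3\beta). \tag{17}$$

It remains to bound $Y\Lambda'$. Since $|\psi_0|\ge w$, we have $\Theta'=O(|b|/w)$. Hence $a',b',g_r'=O(|b|)$, while $\Upsilon'=O(1)$. At $x_0$,

$$|\psi_0(x_0)|^2=w^2a^2+\sigma^2g_r^2+(g_r-a)^2\ge w^2(a^2+g_r^2)/3.$$

The function $\kappa_0$ is a ratio of quadratic forms in $(a,g_r)$ with coefficients $O(w^2)$. Its gradient is therefore $O(1/(|a|+|g_r|))$ in $(a,g_r)$ and $O(1)$ in $\Upsilon$. Consequently,

$$\Gamma'=O\big(|b|(|a|+|b|+|g_r|)\big),\qquad 
Y\Lambda'=\frac{Y}{g_r}(\Gamma'-\Lambda g_r')=O(\Delta|b|).$$

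Thus $G=b(\kappa+O(\Delta))$, which is nonzero for large $K$ by (17). By homogeneity, $G(1,0,0;p)\ne0$.

**Case 3: $|g_y|>K|g_r|$ and $|g_rg_y|<K|ab|$.** Now $p(t_0)\in\mathcal K(\varepsilon_0)$. We construct a continuation that reaches Case 2, and then shorten it by analyticity. Hats denote values at $t_0$. Implied constants may depend on $K,\beta_1,\beta_2$, but not on $\varepsilon_0$. By (16),

$$\hat g_r/\hat a=O(\varepsilon_0),\qquad T:=88\beta K\,|\hat a/\hat g_y|=O(\varepsilon_0).$$

On $[t_0,t_0+h]$, bring $r$ linearly to zero and add a nonnegative smooth pulse that increases $R$ by $A=1/h$. As $h\to0$, with all other data fixed, (8) and (9) give

$$p=\hat p+o(1),\qquad x/A=(0,\hat g_r/\hat a,1)+o(1),\qquad J=o(A)$$

at time $t_0+h$. Then apply $r=0$ for a time $T$. Take $h$ small enough to absorb the terms that vanish with $h$ into the estimates below.

Suppose that $p$ remains in $\mathcal K(\varepsilon_1)$ and that $a/\hat a,\ b/\hat b\in[1/2,2]$. Then $R$ is constant, $a\dot U=g_yU$, and $T|g_y/a|=O(1)$. Hence

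$$x=A\big((0,0,1)+O(\varepsilon_0)\big).$$

Equation (10) and Gronwall's inequality give $J=O(\varepsilon_0|\hat b|A)$, so $E_0=-bA(1+O(\varepsilon_0))$. By (9) and (17),

$$\dot\Theta=O(|\hat b|/w),\qquad \dot\Upsilon=O(1),\qquad 
\frac{\dot g_r}{\hat b}=\frac b{\hat b}\Big(\kappa\big((0,0,1),p\big)+O(\varepsilon_0)\Big)\ge\frac1{8\beta}.$$

Over the time $T$, each of $a,b,g_r$ changes by

$$O(|\hat a\hat b/\hat g_y|)=O\big(\varepsilon_0\min\{|\hat a|,|\hat b|\}\big).$$

Also, $\Theta$ changes by $O(\varepsilon_0d)$ and $\Upsilon$ by $O(\varepsilon_0)$. For small $\varepsilon_0$, these estimates strictly improve the supposed bounds. By continuity, those bounds hold on the whole interval.

At the end of the interval,

$$|g_r|\ge9K|\hat a\hat b/\hat g_y|,\qquad |g_r|=O(\varepsilon_0^2|g_y|).$$

Case 2 applies there, so $g_r\ne0$ and $G(1,0,0;p)\ne0$.

For fixed $\sigma$, the function $G(1,0,0;p)$ is a quotient $P_1(p)/P_2(p)$ of polynomials, with $P_2\neq0$ whenever $g_r\ne0$ and $\Upsilon\succ0$. While $r=0$, the closed loop is an analytic differential equation. Thus $g_r(t)P_1(p(t))$ is analytic and not identically zero. It is therefore nonzero at times arbitrarily close to $t_0+h$, and $p$ is regular at those times. Since $h$ can be arbitrarily small, the lemma follows. $\square$
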